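# Minimax Limits of Response-Informed Value Estimation for Multi-Turn Routing among Similar LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-turn router learns from logs that record every response but grade only the final outcome. RIVET (Yan et al., 2026) adds a training-only value head that reads the response, and shows that this head lowers one term of a regression error by a constant factor. We determine what the head would be worth if it had no error at all. Consider an identity-blind environment with $K$ models and $H$ turns. Each model's response law is within $\chi^2$-divergence $\kappa\le 1/2$ of the pool average, and transcripts have no other structure. Up to factors depending only on $\kappa H$, the minimax squared error of evaluating a router from $n$ randomly routed episodes is

$$\frac1n+\sum_{j=1}^H\binom Hj\min\Big\{\kappa^j,\ \frac{(K-1)^j}{n}\Big\}.$$

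If the response-informed value function of the logging router is known exactly, the only change is a factor $j/H$ in the second argument of each minimum. At fixed $\kappa H$, an exact head therefore saves one power of the horizon and no more. Related lower bounds hold for selecting a router with online interaction, even when both value heads are exact through $H/2$ Bellman backups. The lower bounds rest on a new martingale whose $j$-th elementary symmetric polynomial has nearly constant modulus.

## 1 Introduction

A multi-turn router chooses which language model answers at each step of an interaction (Zhang et al., 2026; Yan et al., 2026). Each choice changes the rest of the transcript, so a logged episode cannot simply be replayed under another router (Gonuguntla, 2026). Importance weighting corrects for this, but with $K$ models and $H$ turns its variance can be of order $K^H$.

Yan et al. (2026) propose to extract more from the logged responses. Their method, RIVET, trains a Response-Informed Value Estimator (RIVE) next to the deployed Routing Value Estimator (RVE). Training has three stages: a Monte Carlo warm start, Bellman refinement, and online adaptation. For a fixed regression target, and under shared-signal and centering conditions, their Theorem 4.2 multiplies the response-induced part of the parameter covariance by $(1+\beta)^{-2}$, where $\beta$ weights the auxiliary loss.

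That theorem does not say how much a better head helps in valuing or choosing a router. **We give the learner the warm-start RIVE exactly and for free**, and compute the error that remains. No better loss or architecture for fitting that head can do more.

We keep the identity-blind environment of Yan et al. and add one parameter, $\kappa$, which bounds the differences between models relative to the randomness of their responses. Small $\kappa$ is the regime in which response noise dominates. We write $I=\kappa H$ and assume $\kappa\le1/2$ throughout.

We make three contributions.

- **Minimax risk with and without an exact head.** We determine both risks for all $K$, $H$ and $n$, up to factors depending only on $I$. Resolving interactions among $j$ routing decisions costs $\binom Hj(K-1)^j$ in variance, and the head divides this cost by $H/j$ (Theorem 4.2).
- **An extremal family of environments.** We construct response laws that place nearly the largest possible effect in one prescribed interaction order (Lemma 4.5). Without the head, this identifies the long-horizon risk within a factor that tends to one as the order grows (Corollary 4.4).
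- **Learned heads and the later training stages.** At fixed $K$ and $I$, a head learned from a small correctly specified class attains the saving once $n$ is a power of $H$ greater than one (Proposition 5.1). For router selection, lower bounds persist under online adaptation and exact Bellman backups (Theorem 5.2).

## 2 Related Work

**Expansions for off-policy evaluation.** Our two estimators are variants of known ones. Tang et al. (2020) expand a policy's value in products of centered importance ratios, and place the logging policy's value or advantage function at the last index of each product. Farias et al. (2022, 2023) develop Differences-in-Q's estimators and their higher-order corrections. For per-step total variation $\delta$, Corollary 1 of Farias et al. (2023) bounds the order-$k$ remainder by a multiple of $(\delta H)^{k+1}$, which decays only if $\delta H<1$. At fixed $I$ our model allows $\delta$ of order $H^{-1/2}$, and our remainder still decays factorially. Similar weights appear when high-order interactions are assumed absent (Swaminathan et al., 2017; Cortez-Rodriguez et al., 2023). **We know of no earlier matching minimax bounds for these expansions**, with or without a known value function.

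**Lower bounds with rich observations.** Hiding a latent state behind observations that never repeat is a standard device. The closest use is by Sekhari et al. (2021). For agnostic learning in rank-$d$ MDPs, they prove upper and lower bounds whose horizon exponents are about $4d$ and $d/2$. Our structural parameter is different, and our bounds agree in the exponent and in the binomial coefficient. Our martingale extends to higher orders the parabolic Azéma martingale, which satisfies $|X_t|=\sqrt t$ (see Émery, 1989).

**Privileged supervision.** Training-only inputs go back to Vapnik and Vashist (2009). Recent analyses show that they can remove aliasing error in critics (Lambrechts et al., 2025) and supply labels for unlabeled data (Xia and Wainwright, 2024). These works and Yan et al. bound the error of particular procedures. Our lower bounds apply to every procedure.

## 3 Problem Formulation

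An episode starts from a random task $s_1=q$ and lasts $H$ turns. At turn $t$ the router picks $m_t\in[K]$, with $K\ge2$. The model returns $o_t\sim p_{m_t}(\cdot\mid s_t)$, the environment returns $f_t\sim P(\cdot\mid s_t,o_t)$, and $s_{t+1}=(s_t,o_t,f_t)$. The outcome is $y=y(s_H,o_H)\in[0,1]$, and a router $\pi$ has value $J(\pi)=\mathbb E^\pi y$. Model identities enter only through responses, as in Assumption A.2 of Yan et al.

All alphabets are finite but may be arbitrarily large. Shorter episodes are padded with empty responses and dummy model draws. We take call prices to be zero and do not discount, so our lower bounds concern a special case of the cost-aware problem.

**Assumption 3.1 (Similar models).** Let $\bar p=K^{-1}\sum_m p_m$. For a known $\kappa\in(0,1/2]$ and all $s,m$,
$$\chi^2\big(p_m(\cdot\mid s)\,\|\,\bar p(\cdot\mid s)\big)\le\kappa .$$

Equivalently, $(\mathbb E_{p_m}u-\mathbb E_{\bar p}u)^2\le\kappa\operatorname{Var}_{\bar p}u$ for every score $u$ of the response. Raw text will often violate this condition because style reveals the author. For our upper bounds it suffices that the condition hold for a summary of the response, provided the models, environment and router depend on the past only through such summaries. The estimators need not know the summary.

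The logs are $n$ independent episodes of the Random Router, which draws each $m_t$ uniformly. The population warm-start RIVE is
$$U(s,o)=\mathbb E^{\mathrm{random}}[\,y\mid s_t=s,\ o_t=o\,].$$

Let $R_n$ be the minimax mean squared error for estimating $J(\pi)$ under Assumption 3.1, in the worst case over alphabets and given deterministic routers $\pi$. The estimator may read the full logs, including the responses. Let $R_n^{\mathrm{resp}}$ be the same quantity when **the estimator is also given the function $U$**.

## 4 Minimax Limits

Define
$$b_j=\binom Hj\kappa^j,\qquad v_j=\binom Hj(K-1)^j .$$
The first quantity controls the squared size of an order-$j$ interaction, and the second is the variance of measuring it. All proofs are in Appendix A.

### 4.1 Truncated estimators

Let $x_t=K\mathbf 1\{m_t=\pi(s_t)\}-1$, and let $e_j$ be the $j$-th elementary symmetric polynomial. Importance weighting gives
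$$J(\pi)=\mathbb E\Big[y\prod_t(1+x_t)\Big]=\sum_{j=0}^H\mathbb E[y\,e_j(x)].$$

Fix an order $k$. Write $U_t=U(s_t,o_t)$, $U_0=1/2$ and $W_t=\sum_{j<k}e_j(x_1,\dots,x_{t-1})$. Let $\hat J_k$ and $\hat J_k^{\mathrm{resp}}$ be the averages over episodes of, respectively,
$$\tfrac12+\big(y-\tfrac12\big)\sum_{j\le k}e_j(x)
\qquad\text{and}\qquad
y+\sum_{t=1}^H(U_t-U_{t-1})\,x_tW_t .$$

**Proposition 4.1 (Error of truncation).** Under Assumption 3.1, for $0\le k\le H$,
$$\mathbb E(\hat J_k-J)^2\le\frac14\sum_{j>k}b_j+\frac1{4n}\sum_{j=0}^kv_j,$$
$$\mathbb E(\hat J_k^{\mathrm{resp}}-J)^2\le\frac14\sum_{j>k}b_j+\frac1n+\frac{5(1+I)}n\sum_{j=1}^k\frac jH\,v_j .$$

**Interpretation.** The first estimator charges every turn with the full variance of the outcome. The second charges turn $t$ only with the variance resolved at that turn, and these variances sum to at most $1/4$. The gain comes from discarding the future noise $y-U_t$. This is the component that the theorem of Yan et al. leaves unchanged.

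### 4.2 What an exact head is worth

Set
$$\Psi_n=\sum_{j=1}^H\min\Big\{b_j,\frac{v_j}n\Big\},\qquad
\Psi_n^{\mathrm{resp}}=\sum_{j=1}^H\min\Big\{b_j,\frac jH\cdot\frac{v_j}n\Big\},\qquad
c_I=2^{-12}e^{-33I}.$$

**Theorem 4.2 (Minimax risk).** Under Assumption 3.1, for all $K\ge2$, $H\ge1$ and $n\ge1$,
$$c_I\Big(\frac1n+\Psi_n\Big)\le R_n\le\frac14\Big(\frac1n+\Psi_n\Big),$$
$$c_I\Big(\frac1n+\Psi_n^{\mathrm{resp}}\Big)\le R_n^{\mathrm{resp}}\le5(1+I)\Big(\frac1n+\Psi_n^{\mathrm{resp}}\Big).$$
The lower bounds hold with binary outcomes and deterministic feedback. They also hold if any of the $n$ episodes are collected by fixed-model policies.

The last statement covers the logging design of Yan et al., which combines fixed-model policies with a Random Router.

**Corollary 4.3 (Saving in episodes).**

1. For every $n$, $R_n^{\mathrm{resp}}\ge4c_I\,R_{nH}$.
2. Suppose $1\le k\le H/3$ and $\sum_{j>k}b_j\le\varepsilon^2<c_Ib_k$. Up to factors depending only on $I$, the number of episodes needed for risk $\varepsilon^2$ is $v_k/\varepsilon^2$ without $U$, and $(k/H)\,v_k/\varepsilon^2$ with $U$.

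The accuracy range in part 2 is nonempty whenever $k+1>Ie^I/c_I$.

By the *long-horizon regime* we mean that $K$, $I$ and a non-integer $\alpha>0$ are fixed, $\kappa=I/H$, $n=\lceil H^\alpha\rceil$, and $H\to\infty$.

**Corollary 4.4 (Long horizons).** In the long-horizon regime, with $k=\lceil\alpha\rceil$,
$$\frac14\frac{I^k}{k!}\Big(1-\frac{4I}{k+1}\Big)\le\liminf R_n\le\limsup R_n\le\frac14\sum_{j\ge k}\frac{I^j}{j!},$$
$$c_I\sum_{j>k}\frac{I^j}{j!}\le\liminf R_n^{\mathrm{resp}}\le\limsup R_n^{\mathrm{resp}}\le\frac14\sum_{j>k}\frac{I^j}{j!}.$$

**Interpretation.** Each additional power of $H$ in the log size resolves one more order of interaction, and **an exact head resolves exactly one more**. The ratio of the two bounds on $R_n$ tends to one as $I/k\to0$. Even with the head, no sample size polynomial in both $H$ and $1/\varepsilon$ suffices.

Poor coverage is not the cause. If the response likelihoods were known, one could weight by $\prod_t(p_{\pi(s_t)}/\bar p)(o_t\mid s_t)$, as in marginalized importance weighting (Saito and Joachims, 2022). This gives risk at most $e^I/n$ at every horizon. An exact value head cannot replace those likelihoods.

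### 4.3 Why high-order interactions cannot be ignored

The bias bound in Proposition 4.1 applies Cauchy–Schwarz to a bounded outcome and a polynomial in martingale increments. For this step to be tight, the polynomial must have nearly constant modulus. We arrange this by choosing the law of each increment adaptively.

**Lemma 4.5 (A flat martingale polynomial).** Let $0<\kappa\le1/2$, $\Lambda=4/(1-\kappa)^2$ and $0\le j\le T$. There is a law $\nu_{T,j}$ on $[-1,1]^T$ under which each $\eta_t$, given the past, takes two values and has mean $0$ and variance $\kappa$, and such that on every path
$$e_j(\eta)^2\le Z_{T,j}:=\sum_{i=j}^T\Lambda^{i-j}\binom Ti\kappa^i .$$

**Interpretation.** The first term of $Z_{T,j}$ equals $\mathbb E\,e_j(\eta)^2$. When $j+1>\Lambda\kappa T$, the maximum of $e_j(\eta)^2$ therefore exceeds its mean by a factor of at most $(1-\Lambda\kappa T/(j+1))^{-1}$. After rescaling, $e_j(\eta)$ can serve as the bias of a binary outcome, and it is exactly orthogonal to every other order.

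## 5 What Changes the Limit?

### 5.1 Learning the head

**Proposition 5.1 (A learned head suffices).** Consider the long-horizon regime with $\alpha>1$ and $k=\lceil\alpha\rceil$. Suppose $U$ belongs to a known finite class $\mathcal U$ of $[0,1]$-valued functions, with $\log|\mathcal U|\le H^\zeta$ for a fixed $0\le\zeta<\alpha-1$. Fit $U$ at each turn by least squares on half the episodes, and compute $\hat J_k^{\mathrm{resp}}$ with the fitted heads on the other half. The resulting risk is at most $\frac14\sum_{j>k}I^j/j!+o(1)$.

Correct specification of the warm-start RIVE thus gains a full power of $H$, with no shared-signal or centering condition.

### 5.2 Online adaptation and Bellman refinement

A single router can be evaluated by running it, so the relevant online problem is selection. A learner runs $n$ complete episodes with adaptively chosen models and returns $\hat\pi$ from a given class $\Pi$. Its regret is $\max_{\pi\in\Pi}J(\pi)-\mathbb EJ(\hat\pi)$.

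The exact heads after $i$ Bellman backups are defined by $U^{(0)}=U$ and
$$Q^{(i)}(s,m)=\mathbb E_{o\sim p_m}U^{(i)}(s,o),\qquad
U^{(i+1)}(s,o)=\mathbb E_f\max_mQ^{(i)}\big((s,o,f),m\big),$$
with $U^{(i)}=y$ at the last turn. Write $\Psi_n(T)$ for $\Psi_n$ with $H$ replaced by $T$.

**Theorem 5.2 (Online selection).** In each case below there is a class $\Pi$ of at most $(KH)^{2+2\log n/\log(1/\kappa)}$ fixed model schedules such that every learner has the stated regret in some environment satisfying Assumption 3.1.

1. Without value heads, the regret is at least $\sqrt{c_I\Psi_n}$.
2. Let $H=T+r+B$ with $T,B\ge1$ and $r\ge0$. If the learner is given $U^{(i)}$ and $Q^{(i)}$ for all $i\le r$, the regret is at least $\sqrt{c_I\,\kappa B\,\Psi_n(T)}$.

**Interpretation.** Offline logs already match part 1, up to constants depending on $I$ and a logarithmic factor in $n$. To see this, omit from $\hat J_k$ the order-zero term, which is common to all routers, and apply median-of-means to each router.

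In part 2, take $r=\lfloor H/2\rfloor$ and $B=\lceil H/4\rceil$. In the long-horizon regime, the squared regret is then at least $c_I(I/4)^{k+1}/k!-o(1)$. This is the same power of $I$ that the warm-start head attains offline, although the constants differ with $k$.

### 5.3 Large total divergence

The constants in Theorem 4.2 separate as $I$ grows. At fixed accuracy we can still determine the exponent up to a constant factor.

**Proposition 5.3.** Fix $0<\varepsilon\le e^{-15}$. Under Assumption 3.1 with $I\ge4$, the number of logged episodes needed for risk $\varepsilon^2$ lies between $(K/\kappa)^{I/8}/54$ and $(K/\kappa)^{C_\varepsilon I}$, with or without $U$. Here $C_\varepsilon$ depends only on $\varepsilon$.

Known response likelihoods would reduce this number to $e^I/\varepsilon^2$. The head does not remove the factor $\log(K/\kappa)$ from the exponent.

## 6 Conclusion

For similar models and unstructured transcripts, an exact warm-start RIVE divides the cost of an order-$j$ interaction by $H/j$. At fixed $\kappa H$, no estimator can use it better by more than a constant factor in risk. The benefit of response-informed value estimation can therefore grow with the horizon, but only by one power.

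These are worst-case results. The constants are not optimized, and we have not tested Assumption 3.1 on any benchmark. The lower bounds do not cover learners that have response likelihoods, resets to earlier turns, or a small correctly specified class for the fully converged values.

## Appendix A. Proofs and Extensions

**Setting.** Write $b_{T,j}$ and $v_{T,j}$ for $b_j$ and $v_j$ at horizon $T$. Since $\binom T{j+i}\le\binom Tj\binom Ti$, for $z\ge0$ we have
$$\sum_{i\ge j}z^{i-j}b_{T,i}\le e^{z\kappa T}b_{T,j},\qquad\text{and hence}\qquad Z_{T,j}\le e^{16\kappa T}b_{T,j}.\tag{1}$$

Under random routing, the $x_t$ are i.i.d. with mean $0$ and variance $K-1$. The polynomials $e_j(x_{1:T})$ are therefore orthogonal, with second moments $v_{T,j}$. Moreover $|e_j(x_{1:T})|\le v_{T,j}$, and $e_j(x_{1:T})=v_{T,j}$ when every $x_t=K-1$.

We use Le Cam's two-point bound in the following form. Suppose two experiments with independent episodes have target values $d$ apart, and their per-episode $\chi^2$-divergences sum to at most $1/2$. Then Pinsker's inequality gives total variation at most $1/2$, so every estimator has risk at least $d^2/8$ in one of them.

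### A.1 Proof of Proposition 4.1

*Bias.* Given the transcript without model identities, the joint probability of the $m_t$ factors over turns. Hence the $x_t$ are conditionally independent, with means
$$\eta_t=\frac{p_{\pi(s_t)}(o_t\mid s_t)}{\bar p(o_t\mid s_t)}-1 .$$
The $\eta_t$ are martingale differences with conditional variances at most $\kappa$. For any constants $\gamma_j$,
$$\mathbb E\Big(\sum_j\gamma_je_j(\eta_{1:t})\Big)^2\le\sum_j\gamma_j^2\,b_{t,j}.\tag{2}$$
Indeed, the sum equals $\sum_j\gamma_je_j(\eta_{1:t-1})+\eta_t\sum_j\gamma_{j+1}e_j(\eta_{1:t-1})$. The two terms are orthogonal, so (2) follows by induction from $b_{t,j}=b_{t-1,j}+\kappa b_{t-1,j-1}$.

Conditioning on the transcript gives
$$J-\mathbb E\hat J_k=\mathbb E\Big[\big(y-\tfrac12\big)\sum_{j>k}e_j(\eta)\Big].$$
By (2), its square is at most $\frac14\sum_{j>k}b_j$. Orthogonality bounds the variance of one episode by $\frac14\sum_{j\le k}v_j$. This proves the first bound.

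Let $\mathcal G_t$ contain everything up to and including $(m_t,o_t)$, with $\mathcal G_0$ trivial. Let $\mathcal F_t$ contain everything before $m_t$ is drawn. For $t\ge1$ we have $U_t=\mathbb E[y\mid\mathcal G_t]$ and $\mathbb E[x_t\mid\mathcal F_t]=0$. Thus $D_t=U_t-U_{t-1}$ satisfies $\mathbb E[D_tx_tW_t]=\mathbb E[yx_tW_t]$. Since $\sum_tx_tW_t=\sum_{1\le j\le k}e_j(x)$, the two estimators have the same mean.

*Weighted variance budget.* Put
$$M=\mathbb EW_H^2=\sum_{j<k}v_{H-1,j},\qquad\Gamma=\sum_t\mathbb E[D_t^2W_t^2].$$
We show $\Gamma\le M$ by the standard Carleson embedding argument. For every $t\ge1$,
$$\mathbb E\Big[\sum_{u\ge t}D_u^2\,\Big|\,\mathcal G_{t-1}\Big]=\mathbb E[(y-U_{t-1})^2\mid\mathcal G_{t-1}]\le\tfrac14 .$$
Let $G_t=\max_{u\le t}W_u^2$ and $G_0=0$. The variable $G_t$ is $\mathcal G_{t-1}$-measurable, and $(W_t)$ is a martingale. Summation by parts and Doob's inequality give
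$$\Gamma\le\sum_t\mathbb E\Big[(G_t-G_{t-1})\sum_{u\ge t}D_u^2\Big]\le\tfrac14\mathbb EG_H\le M .$$

*Drift and martingale parts.* Let $d_t^2=\mathbb E[D_t^2\mid\mathcal F_t]$. Because $D_t$ is a function of $(s_t,o_t)$,
$$|\mathbb E[D_tx_t\mid\mathcal F_t]|=|\mathbb E[D_t\eta_t\mid\mathcal F_t]|\le\sqrt\kappa\,d_t .$$
Split $\sum_tD_tx_tW_t$ into the drift $\sum_tW_t\mathbb E[D_tx_t\mid\mathcal F_t]$ and a martingale. By Cauchy–Schwarz and orthogonality, their second moments are at most, respectively,
$$I\,\Gamma\qquad\text{and}\qquad\sum_t\mathbb E[D_t^2x_t^2W_t^2].\tag{3}$$

The identity $x_t^2=(K-1)+(K-2)x_t$ and the bound $|D_t|\le1$ give
$$\mathbb E[D_t^2x_t^2\mid\mathcal F_t]\le(K-1)(d_t^2+\sqrt\kappa\,d_t).$$
Also $\sum_t\mathbb E[W_t^2d_t]\le\sqrt{HM\Gamma}$. The second quantity in (3) is therefore at most $(K-1)(1+\sqrt I)M$. The variance of one episode is at most
$$3\Big[\tfrac14+IM+(K-1)(1+\sqrt I)M\Big]\le1+5(1+I)(K-1)M .$$
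Finally, $(K-1)M=\sum_{j=1}^k\binom{H-1}{j-1}(K-1)^j=\sum_{j=1}^k(j/H)v_j$. ∎

### A.2 Proof of Lemma 4.5

*Weights.* For $i\ge0$ define
$$w_{T,i}=\Lambda^{i-j}\mathbf 1\{i\ge j\},\qquad w_{t-1,i}=w_{t,i}+\kappa w_{t,i+1}.$$
The inequalities $w_{t,i+1}\ge\Lambda w_{t,i}$ hold at $t=T$, and the recursion preserves them. Let
$$Y_t=\sum_iw_{t,i}\,e_i(\eta_{1:t})^2 .$$
Then $Y_0=w_{0,0}=Z_{T,j}$ and $Y_T\ge e_j(\eta)^2$. It suffices to choose the increments so that $Y_t$ is constant.

*One step.* Given $\eta_{1:t-1}$, abbreviate $e_i=e_i(\eta_{1:t-1})$, with $e_{-1}=0$. Set
$$A_0=\sum_iw_{t,i}e_i^2,\qquad A_1=\sum_iw_{t,i}e_ie_{i-1},\qquad A_2=\sum_iw_{t,i+1}e_i^2 .$$
Then $Y_t=A_0+2A_1\eta_t+A_2\eta_t^2$ and $Y_{t-1}=A_0+\kappa A_2$. We have $A_2\ge\Lambda A_0$, and $A_1^2\le A_0A_2$ by Cauchy–Schwarz. So $h=A_1/A_2$ satisfies $|h|\le(1-\kappa)/2$. If $A_2=0$, then $A_1=0$ and we set $h=0$. In both cases
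$$Y_t-Y_{t-1}=A_2\,(\eta_t^2+2h\eta_t-\kappa).$$

The quadratic in parentheses is negative at $0$ and nonnegative at $\pm1$. It thus has one root in $[-1,0)$ and one in $(0,1]$. Give $\eta_t$ the unique mean-zero law on these two roots. Then $Y_t=Y_{t-1}$, and averaging the equation $\eta_t^2=\kappa-2h\eta_t$ shows that the conditional variance is $\kappa$. ∎

### A.3 The hard environments

Feedback is empty in all the environments below. Fix a reference schedule $\sigma\in[K]^H$, and put $x_t=K\mathbf 1\{m_t=\sigma_t\}-1$ and $a_t=x_t/(K-1)$. Then $|a_t|\le1$, and $a_t$ averages to zero over models.

*Tilting.* Let model $m_t$ draw $\eta_t$ with density $1+a_t\eta_t$ relative to its conditional law under $\nu_{T,j}$. The pool average is that conditional law. The $\chi^2$-divergence from it is $a_t^2\kappa\le\kappa$, so Assumption 3.1 holds. Further randomization that does not depend on the model preserves the assumption.

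Under $\nu_{T,j}$, conditioning backward from the last index gives
$$\mathbb E\Big[\prod_{t\in A}\eta_t\prod_{t\in A'}\eta_t\Big]=\kappa^{|A|}\mathbf 1\{A=A'\}.$$
For a fixed model sequence, the tilted mean of $e_j(\eta)$ is therefore
$$\kappa^je_j(a)=b_{T,j}\,e_j(x)/v_{T,j}.$$

*The hidden phase.* Take coefficients $\tau_0,\dots,\tau_T$ satisfying
$$\sum_j|\tau_j|\sqrt{Z_{T,j}}\big/b_{T,j}\le1.\tag{4}$$
At the start of an episode, choose index $j$ with probability $|\tau_j|\sqrt{Z_{T,j}}/b_{T,j}$. Run the tilted $\nu_{T,j}$ for $T$ turns. Then draw a sign $F$ with mean $\operatorname{sgn}(\tau_j)e_j(\eta)/\sqrt{Z_{T,j}}$, which Lemma 4.5 permits. With the leftover probability, run the tilted $\nu_{T,0}$ and draw a fair sign. Given the model sequence, $F$ has mean
$$g(x)=\sum_j\tau_j\frac{e_j(x_{1:T})}{v_{T,j}}.$$
Following $\sigma$ gives $g=\sum_j\tau_j$, and random routing gives $\mathbb Eg^2=\sum_j\tau_j^2/v_{T,j}$. The *null environment* has all $\tau_j=0$.

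*Sealing.* The index is recorded in the task, and the choice of root at turn $t$ is recorded in response $t$. The sign $F$ is added to the last of these records. Encode records in a finite cyclic group, with unused elements decoding to a default. Write a record $z$ at position $t$ as
$$(u,\ z+\phi_t(u)),$$
where $u$ is a fresh uniform label in $[N]$. Each key $\phi$ defines an environment of Section 3, whose response kernels decode the history.

Draw $\phi$ uniformly. We can couple this experiment with one that draws a fresh pad at every use. The two agree unless a label repeats at the same position, which has probability at most $(H+1)n^2/N$, even for an adaptive learner. With fresh pads, sealed records look like independent noise. Estimates may be clipped to $[0,1]$, so all losses are bounded. Letting $N\to\infty$, we may prove lower bounds as if the learner did not observe the sealed records.

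*The visible phase.* In some constructions the last $B$ turns draw increments from $\nu_{B,1}$, tilted by $1+Fa_t\eta_t$, and show the chosen roots openly. The final response also contains the bit $y$, drawn so that $2y-1$ has mean $\sum_t\eta_t/\sqrt{Z_{B,1}}$. The sum is over visible turns. A schedule that agrees with $\sigma$ on those turns has value
$$\tfrac12+\tfrac12\theta g,\qquad\theta=\frac{\kappa B}{\sqrt{Z_{B,1}}}\ge e^{-8\kappa B}\sqrt{\kappa B}.\tag{5}$$

Under random routing the visible increments have law $\nu_{B,1}$, whatever $F$ is. Hence $U=1/2$ before the visible phase. During that phase, $2U-1$ is the running sum of increments divided by $\sqrt{Z_{B,1}}$, and at the last turn $U=y$. **So $U$ is one fixed function, independent of the key and of the $\tau_j$.**

Suppose $F$ stays sealed, and let $L_\pm=\prod_t(1\pm a_t\eta_t)$ over visible turns. Given $x$, the visible increments have density $\frac{1+g}2L_++\frac{1-g}2L_-$ relative to $\nu_{B,1}$. For i.i.d. $x_t$, the per-episode divergence from the null environment is
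$$\chi^2=\mathbb Eg^2\cdot\mathbb E\frac{(L_+-L_-)^2}{2(L_++L_-)},$$
where $\eta\sim\nu_{B,1}$ is independent of $x$. The fraction is at most
$$(\sqrt{L_+}-\sqrt{L_-})^2\le2(L_+-1)^2+2(L_--1)^2 .$$
Since $\mathbb E(L_\pm-1)^2=(1+\kappa/(K-1))^B-1$, we obtain
$$\chi^2\le4e^{\kappa B}\,\frac{\kappa B}{K-1}\,\mathbb Eg^2.\tag{6}$$

### A.4 Proof of Theorem 4.2

Let $\omega_j=1$ for $R_n$ and $\omega_j=j/H$ for $R_n^{\mathrm{resp}}$. For $j\ge1$ put
$$\psi_j=\min\{b_j,\omega_jv_j/n\},\qquad\rho_j=\frac{\omega_jv_j}{nb_j}.$$
The ratio $\rho_j/\omega_j=((K-1)/\kappa)^j/n$ at least doubles with each step in $j$.

*Upper bounds.* Apply Proposition 4.1 with $k$ equal to the number of indices $j\ge1$ for which $\rho_j\le1$.

*The term $1/n$.* Take two tasks with outcomes $0$ and $1$ and unknown frequencies. Then $U$ is known, and the problem is to estimate a Bernoulli mean. Its minimax risk is $1/(4(1+\sqrt n)^2)\ge1/(16n)$. It now suffices to prove that the risk is at least $2c_I\sum_j\psi_j$.

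*Common setup.* Let $\ell$ be the first index with $\rho_\ell>1$, or $H$ if there is none. Put
$$S=\sum_{j=1}^\ell\psi_j,\qquad c=e^{-8I}/8 .$$
By (1), $\sum_j\psi_j\le e^IS$.

Each task displays a fresh uniform schedule $\sigma$, and the target router follows it. The $x_t$ are then i.i.d. with the same law under the Random Router and under every fixed-model policy.

*Without the head.* Use a hidden phase of length $H$, reveal $F$, and set $y=(1+F)/2$. Take
$$\tau_j=c\,\psi_j/\sqrt S\qquad(1\le j\le\ell),\tag{7}$$
with all other coefficients zero. Doubling gives $\sum_{j\le\ell}\psi_j/b_j\le3$. By (1) and Cauchy–Schwarz, the left side of (4) is at most $e^{8I}c\sqrt3\le1$.

The per-episode divergence from the null environment is
$$\mathbb Eg^2=\frac{c^2}S\sum_{j\le\ell}\frac{\psi_j^2}{v_j}\le\frac{c^2}n .$$
The two values differ by $c\sqrt S/2$. The risk is thus at least $c^2S/32\ge2c_I\sum_j\psi_j$.

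*With the head.* Use a hidden phase of length $T=H-B$, followed by a visible phase of length $B=\lceil H/(2\ell)\rceil$. Keep $F$ sealed.

For $j\le\ell$, a uniform $(j-1)$-subset of $[H-1]$ meets the last $B-1=\lfloor(H-1)/(2\ell)\rfloor$ positions with probability at most $1/2$. Hence
$$\binom T{j-1}\ge\frac12\binom{H-1}{j-1}=\frac j{2H}\binom Hj,$$
which gives
$$\kappa B\,b_{T,j-1}\ge\frac j{4\ell}\,b_j,\qquad(K-1)v_{T,j-1}\ge\frac{n\psi_j}2.\tag{8}$$

Take $\tau_{j-1}=c\,\psi_j/\sqrt{S\kappa B}$ for $1\le j\le\ell$, with all other coefficients zero. For $j<\ell$, doubling gives $\rho_j/j\le2^{-(\ell-1-j)}/(\ell-1)$. Therefore
$$\sum_{j\le\ell}\frac\ell j\cdot\frac{\psi_j}{b_j}\le5 .$$
By (1), (8) and Cauchy–Schwarz, the left side of (4) is at most $e^{8I}c\sqrt{20}\le1$.

The second inequality in (8) gives $\mathbb Eg^2\le2c^2(K-1)/(n\kappa B)$. By (6), the per-episode divergence from the null environment is at most $8e^Ic^2/n\le1/(8n)$. Both environments have the same $U$. By (5), their values differ by at least $\frac12e^{-8I}c\sqrt S$. The risk is thus at least $2^{-11}e^{-32I}S\ge2c_I\sum_j\psi_j$. ∎

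### A.5 Proofs of Corollaries 4.3 and 4.4

*Corollary 4.3.* Part 1 follows from Theorem 4.2 and $\Psi_n^{\mathrm{resp}}\ge\Psi_{nH}$.

For part 2, the condition $k\le H/3$ gives $\sum_{j\le k}v_j\le2v_k$, and we also have $(k/H)v_k\ge1$. Proposition 4.1 at order $k$ then gives both upper bounds. Conversely, risk at most $\varepsilon^2$ requires $c_I\min\{b_k,\omega_kv_k/n\}\le\varepsilon^2$. Since $\varepsilon^2<c_Ib_k$, this forces $n\ge c_I\omega_kv_k/\varepsilon^2$. The remark on the accuracy range follows from $\sum_{j>k}b_j\le e^Ib_{k+1}\le Ie^Ib_k/(k+1)$.

*Corollary 4.4.* We have $b_j\le I^j/j!$ and $b_j\to I^j/j!$. For fixed $j$, $v_j$ is of order $H^j$. Proposition 4.1 at orders $k-1$ and $k$ gives the two upper bounds. Theorem 4.2 and dominated convergence give the lower bound with the head.

For the sharp lower bound, use two hidden phases of length $H$ with $y=(1+F)/2$. Their only nonzero coefficients are $\tau_k=\pm b_k/\sqrt{Z_{H,k}}$. Since $n\mathbb Eg^2=O(n/v_k)\to0$, the total variation between the two experiments tends to zero. Their values differ by $|\tau_k|$, so the risk is at least $(1-o(1))\tau_k^2/4$. For $i\ge k$ we have $b_{i+1}\le b_iI/(k+1)$, whence
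$$\tau_k^2\ge b_k\Big(1-\frac{\Lambda I}{k+1}\Big).$$
Finally, $\Lambda\to4$. ∎

### A.6 Proof of Proposition 5.1

We use two standard facts.

- Least squares over a finite, correctly specified, $[0,1]$-valued class has expected squared error $O(\log(2|\mathcal U|)/n)$ (Györfi et al., 2002, Chapter 11).
- For a polynomial of fixed degree in independent uniform $[K]$-valued variables, each fixed $L^p$ norm is at most a constant times the $L^2$ norm. The constant does not depend on the number of variables (O'Donnell, 2014, Chapter 10).

Let $\xi_t$ be the error of the fitted head at turn $t$ of a fresh episode, with $\xi_0=0$. Put $\lambda=\alpha-\zeta>1$. Then $|\xi_t|\le1$ and $\mathbb E\xi_t^2=O(H^{-\lambda})$. Using the fitted heads changes the summand of $\hat J_k^{\mathrm{resp}}$ by
$$X=\sum_t(\xi_t-\xi_{t-1})x_tW_t .$$

*Conditional mean.* Condition on the fit. The terms containing $\xi_{t-1}$ have mean zero. In the other terms, conditioning on the transcript replaces $x$ by $\eta$. By (2), $\mathbb E[\eta_t^2W_t(\eta)^2]\le\kappa e^I$. Hence
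$$\mathbb E\big(\mathbb E[X\mid\text{fit}]\big)^2\le\kappa e^IH\sum_t\mathbb E\xi_t^2=O(H^{1-\lambda})\to0 .$$

*Second moment.* The derivation of (3) used only that $D_t$ is a function of $(s_t,o_t)$. Applying it to $\xi_t-\xi_{t-1}$ gives
$$\mathbb EX^2\le2(K^2+I)\sum_t\mathbb E[(\xi_t-\xi_{t-1})^2W_t^2].$$
Let $\lambda'$ be the exponent conjugate to $\lambda$. We have $\|\xi_t\|_{2\lambda}^2\le(\mathbb E\xi_t^2)^{1/\lambda}=O(H^{-1})$ and $\|W_t\|_{2\lambda'}^2=O(H^{k-1})$. Hölder's inequality gives $\mathbb EX^2=O(H^{k-1})=o(n)$.

The average of $X$ over the second half of the episodes thus tends to zero in $L^2$. Proposition 4.1 completes the proof. ∎

### A.7 Proof of Theorem 5.2

Put $T=H$ in part 1. In both parts, take the hidden phase (7), with $\ell$, $\psi_j$ and $S$ computed at horizon $T$ using $\omega_j=1$. Reveal $F$ at turn $T$. The reference schedule $\sigma$ is now the same in every episode and is not displayed.

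*The class.* We use a small sample space, as in Koller and Megiddo (1994). Functions of at most $2\ell$ coordinates of $[K]^T$ span a space of dimension $\sum_{j\le2\ell}v_{T,j}\le(KH)^{2\ell}$. By Carathéodory's theorem, some law $\mu$ with at most that many atoms agrees with the uniform law on this space. Let $\Pi$ be its support. The definition of $\ell$ gives $\ell\le1+\log n/\log(1/\kappa)$, which is the required size bound.

Let $g_\sigma(m)$ be the mean of $F$ under schedule $m$, and let $\tau=c\sqrt S$. Since $S\le e^I$, we have $\tau\le1/8$. For every fixed $m$ and $\sigma\sim\mu$,
$$\mathbb E_\sigma g_\sigma(m)=0,\qquad\mathbb E_\sigma g_\sigma(m)^2\le c^2/n,\qquad|g_\sigma(m)|\le g_\sigma(\sigma)=\tau .$$

*Information.* With fresh pads, the only observation whose conditional law depends on $\sigma$ is $F$. The Kullback–Leibler divergence of a fair sign from a sign of mean $g$ is $-\frac12\log(1-g^2)$, which is at most $g^2$ here. Let $P_0$ and $P_\sigma$ be the laws of the whole interaction in the null environment and in environment $\sigma$. The chain rule gives $\mathbb E_\sigma\mathrm{KL}(P_0\|P_\sigma)\le c^2$, so $\mathbb E_\sigma\mathrm{TV}(P_0,P_\sigma)\le1/8$.

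Under $P_0$, the output $\hat\pi$ is independent of $\sigma$. Therefore
$$\mathbb E_\sigma\mathbb E_{P_\sigma}\,g_\sigma(\hat\pi)\le0+2\tau\cdot\tfrac18=\tau/4.\tag{9}$$

*Part 1.* Set $y=(1+F)/2$. By (9), the average regret is at least $3\tau/8\ge\sqrt{c_I\Psi_n}$.

*Part 2.* After turn $T$, insert $r$ turns with empty responses. Then run a visible phase of length $B$ with reference model $1$. Extend every schedule in $\Pi$ by model $1$.

By induction on $i$, $U^{(i)}=Q^{(i)}=1/2$ at all turns $t\le T+r-i$. For $i\le r$, this covers the hidden phase. After turn $T$, the heads depend only on the revealed $F$ and the visible responses, through known kernels. All the supplied heads are therefore the same in every environment, including the null one, and (9) still holds. By (5), the average regret is at least $3\theta\tau/8\ge\sqrt{c_I\kappa B\,\Psi_n(T)}$. ∎

### A.8 Proof of Proposition 5.3

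*Upper bound.* Take $k=\min\{H,\lceil3I+2\log_2(1/\varepsilon)\rceil\}$. If $k<H$, then $\sum_{j>k}b_j\le2^{-k}e^{2I}\le\varepsilon^2$, and otherwise the sum is empty. Also $\sum_{j\le k}v_j\le(K/\kappa)^ke^I$. Proposition 4.1 gives the claim.

*Lower bound.* Let $B=\lceil1/\kappa\rceil$, $T=H-B$ and $j=\lfloor\kappa T\rfloor$. Then $1\le\kappa B\le3/2$ and $j\ge I/4$.

For the hidden phase, use independent increments equal to $\pm1$ with probability $\kappa/2$ each, and $0$ otherwise. Tilt and seal them as in A.3. If at least $j$ increments are nonzero, let $F$ be the product of $j$ of the nonzero ones, chosen uniformly. Otherwise, and always in the null environment, let $F$ be fair.

Tilting leaves the law of the nonzero positions unchanged, and gives a nonzero increment mean $a_t$. Thus
$$g(x)=\Pr\{\mathrm{Bin}(T,\kappa)\ge j\}\cdot\frac{e_j(x_{1:T})}{v_{T,j}} .$$
This probability is at least $1/2$, because a binomial median is at least the floor of its mean (Kaas and Buhrman, 1980).

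Append a visible phase of length $B$, and use the tasks and router of A.4. Both environments have the same $U$. By (5), their values differ by at least $e^{-12}/4$. By (6), the per-episode divergence is at most $27/v_{T,j}$. For $n\le v_{T,j}/54$, the risk is therefore at least $e^{-24}/128>\varepsilon^2$. Finally,
$$v_{T,j}\ge\big((K-1)/\kappa\big)^j\ge(K/\kappa)^{j/2}\ge(K/\kappa)^{I/8}.\qquad∎$$
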